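# Beyond weighted least squares: instance-optimal prediction in the functional linear model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weighting is known to reduce the variance of predictors in heteroscedastic functional linear regression. We determine how much can be gained from the whole conditional distribution of the response, and show that the gain can be had without modelling that distribution. Suppose the explanatory process is Gaussian and the response depends on it, in a regular but unknown way, through an unknown finite number of linear functionals. We find the exact first-order risk of an oracle that knows the joint law up to rotations within narrow frequency bands. A single predictor, computed by two rounds of ordinary least squares, attains this risk at every such law, up to a remainder of order $n^{-1}\log^4 n$. It uses the information in the variance and in the shape of the errors, and can converge polynomially faster than least squares with the true weights. When only the mean is linear and the variance is an arbitrary functional, the same predictor is asymptotically no worse than least squares with the true weights and the best cut-off.

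**Keywords**: Adaptive estimation; Fisher information; functional data analysis; heteroscedasticity; oracle inequality; principal component analysis; stacking; van Trees inequality; weighted least squares.

## 1 Introduction

In the functional linear model a scalar response $Y$ is related to a random function $X$, defined on a compact interval $\mathcal I$, by

$$Y=\mu(X)+\epsilon,\qquad \mu(X)=\alpha+\int_{\mathcal I}\beta X,\qquad E(\epsilon\,|\,X)=0. \tag{1}$$

Prediction amounts to estimating $\mu$ from $n$ independent copies of $(X,Y)$. Delaigle, Hall and Apanasovich (2009) asked what is gained by taking account of the variance $\sigma(X)^2=\mathrm{var}(\epsilon\,|\,X)$. They showed that correct weights replace the factor $E\sigma^2$, in the variance of the principal component predictor, by $1/H$, where $H=E\{\sigma(X)^{-2}\}$. They also observed that the improvement is the same in every dimension. Their theorem takes the weights and the basis to be known, and lets $\sigma$ depend on only finitely many scores.

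This leaves open how much the errors can really tell us about the mean. If the variance is a function of $\mu(X)$, as in the model those authors use in practice, then it carries information about $\beta$ that weighting ignores. A variance driven by a different linear functional may carry information too, or may be a costly nuisance. In fixed dimension there is a familiar dilemma. Weighted least squares is efficient if only (1) is assumed (Chamberlain, 1987). Likelihood does better if its model is right, but is sensitive to small departures from it (Jobson and Fuller, 1980; Carroll and Ruppert, 1982).

We give three results. First, for Gaussian $X$ we obtain a formula for the best risk achievable by someone who knows the law of $(X,Y)$ except for rotations within narrow bands of scores. The formula refers to the individual law, not to a smoothness class. Secondly, we construct a predictor that attains it without being told the conditional distribution, the functionals on which that distribution depends, or their number. Thirdly, we show that nothing is lost when such structure is absent: the predictor still matches ideal weighted least squares, whatever the variance functional.

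The construction starts from the observation that weighting acts equally in all dimensions. The same is true of much more general transformations of the response. Their effect on many coefficients is described by a few numbers, and those numbers can be learnt.

Rates of convergence for model (1) are studied by Cai and Hall (2006), Hall and Horowitz (2007), Comte and Johannes (2012) and Brunel *et al.* (2016), among others. For homoscedastic normal errors, exact constants of the type found by Pinsker (1980) are given by Goldenshluger and Tsybakov (2001) and Meister (2011). Efromovich and Pinsker (1996) treat heteroscedastic regression on a scalar. In fixed dimension, Carroll (1982) and Robinson (1987) adapt to the variance, Bickel (1982) to the error density, and Ma and Zhu (2013) estimate indices efficiently when an index model is assumed.

Several of our tools are classical. Blockwise shrinkage is due to Efromovich and Pinsker (1984), and its matrix form to Efron and Morris (1972) and Matsuda (2022). Comparison with a rotation oracle underlies Stein estimation; see Beran (1996) and Dicker (2016). That transformed responses have related slopes is the basis of Brillinger (1983) and Li (1991). Our second regression is a form of stacking (Breiman, 1996).

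## 2 Methodology

### 2.1 Standardised scores and frequency bands

Let $E\int X^2<\infty$, and let $\psi_1,\psi_2,\ldots$ be orthonormal functions whose closed span contains $X-EX$. Put $X_j=\int X\psi_j$, and assume that no nontrivial finite combination of these scores is constant. Let $Z_0=1,Z_1,Z_2,\ldots$ be the result of applying Gram–Schmidt orthonormalisation to the random variables $1,X_1,X_2,\ldots$. Then

$$\mu(X)=\sum_{j\ge0}\beta_jZ_j,\qquad \beta_j=E(YZ_j).$$

If the $\psi_j$ are the eigenfunctions of the covariance operator $K$ of $X$, with eigenvalues $\theta_1\ge\theta_2\ge\ldots$, then $\beta_j=\theta_j^{1/2}\int\beta\psi_j$ for $j\ge1$. The $Z_j$ are used only in the analysis.

Put $d_l=\lceil \exp(l^{1/2})\rceil$, $r_0=0$ and $r_l=d_1+\ldots+d_l$. The $l$th *band* consists of the indices $r_{l-1}<j\le r_l$. Bands are narrow, in that $r_l/r_{l-1}\to1$. We write $Z_{(l)}$ and $\beta_{(l)}$ for the vectors of $Z_j$ and $\beta_j$ in band $l$, and put $t_l=\sum_{j>r_l}\beta_j^2$. Let $L$ be the largest $l$ with $r_l\le n/\log^4n$. Then $L\le\log^2n$, and $r_l\le Cd_l\log n$ for $l\le L$.

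### 2.2 Transformations of the response

By a *transformation* we mean either $Y$ itself or a variable of the form

$$\chi(Y)\,X_1^{m_1}\cdots X_k^{m_k}\exp(-X_1^2-\ldots-X_k^2), \tag{2}$$

where $k\ge1$, the $m_i$ are nonnegative integers, and $\chi(y)$ is $1$, $y$ or $y^{m_0}e^{-y^2}$. Enumerate these once and for all, beginning with $Y$, and let $\mathcal T_n$ be the linear span of the first $\lceil\log n\rceil$.

To see why they help, suppose the $Z_j$ are independent, let $w$ be a function of $X_1,\ldots,X_k$, and put

$$T=\frac{w}{Ew}\Big(Y-\sum_{j\le k}\beta_jZ_j\Big). \tag{3}$$

Then $E(TZ_j)=\beta_j$ for all $j>k$, and for large $k$ the variance of $T$ is close to $E(w^2\sigma^2)/(Ew)^2$. This is the factor found by Delaigle *et al.* (2009). Thus weighted regression of $Y$ can be imitated by unweighted regression of a transformed response. Transformations that are nonlinear in $Y$ can do better still.

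### 2.3 Combining the fits

Set aside $m=\lceil n/\log n\rceil$ data pairs, and call the remaining $N$ the training sample.

1. For each of the first $\lceil\log n\rceil$ transformations $T$, and each $0\le l\le L$, regress $T$ on $1,X_1,\ldots,X_{r_l}$ by ordinary least squares in the training sample. Call the fitted functional $\hat f_{l,T}$.
2. In the sample set aside, regress $Y$ on $1$ and all the variables $\hat f_{l,T}(X)$, again by ordinary least squares.

Our predictor $\hat\mu$ is the functional fitted in step 2, truncated to $[-n,n]$. Where a least-squares solution is not unique we take the one of smallest norm. No variance function, density or index is estimated.

### 2.4 Estimated principal component basis

Any fixed basis may be used above. To use principal components when they are unknown, remove a further $m$ curves from the training sample, compute their sample covariance operator $\tilde K$, and use its eigenfunctions $\tilde\psi_j$.

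## 3 Theoretical properties

For a predictor $\tilde\mu$, and a law $P$ of $(X,Y)$, put $\mathrm{MSE}_P(\tilde\mu)=E\{\tilde\mu(X)-\mu(X)\}^2$, where $X$ is independent of the data. The law of $X$ is fixed throughout, and is not known to $\hat\mu$. We assume that

$$Z_1,Z_2,\ldots\text{ are independent, and }\sup_jE|Z_j|^k<\infty\text{ for each }k\ge1, \tag{4}$$

$$EY^4\le C_0,\quad\text{and}\quad t_l\le C_0/r_l\ \text{ for all }l\ge1. \tag{5}$$

Condition (4) holds in every basis if $X$ is Gaussian. In the principal component basis it is the assumption made on the scores by Delaigle *et al.* (2009). In that basis the second part of (5) holds whenever $\int\beta^2<\infty$, because $j\theta_j$ is bounded.

Call $P$ *regular* if, for some finite $q$, the conditional density of $Y$ given $X$, with respect to some $\sigma$-finite measure $\nu$, is

$$p(y\,|\,U),\qquad U=\sum_{j\ge0}\gamma_jZ_j,\qquad \gamma_j\in\mathbb R^q,\qquad \sum_j|\gamma_j|^2<\infty, \tag{6}$$

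and the following conditions hold.

(a) The map $u\mapsto p(\cdot\,|\,u)^{1/2}$ is continuously differentiable from $\mathbb R^q$ to $L^2(\nu)$. Write $S(y,u)$ for the score and $J(u)$ for the Fisher information matrix.

(b) $\int y\,p(y\,|\,u)\,d\nu=c^{\mathrm T}u$, where $c=(1,0,\ldots,0)^{\mathrm T}$. Both $J(u)$ and $\int y^4p(y\,|\,u)\,d\nu$ grow at most polynomially in $u$.

(c) The matrix $J=E\{J(U)\}$ is nonsingular.

The first component of $U$ is therefore $\mu(X)$, and $\beta_j=c^{\mathrm T}\gamma_j$. The other components may govern the variance, the skewness or any other feature of the errors. They are not required to be smooth.

Let $\Gamma_l$ be the $d_l\times q$ matrix with rows $\gamma_j^{\mathrm T}$, for $j$ in band $l$, and put $G_l=\Gamma_l^{\mathrm T}\Gamma_l$. The *orbit* $\mathcal O(P)$ is the set of laws obtained on replacing each $\Gamma_l$ by $O_l\Gamma_l$, with $O_l$ orthogonal. An oracle that is told the orbit knows the law of $X$, the number $q$, the family $p$ and every $G_l$. Define

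$$R_l=\min_{a\in\mathbb R^q}\Big\{|\Gamma_l(c-Ja)|^2+\frac{d_l}{n}\,a^{\mathrm T}Ja\Big\}=c^{\mathrm T}G_l\Big(I+\frac n{d_l}JG_l\Big)^{-1}c,\qquad \mathcal R_n(P)=\sum_{l\ge1}R_l. \tag{7}$$

When $X$ is Gaussian, the law of $U$ is the same throughout an orbit, and hence so are $J$ and $\mathcal R_n$.

**Theorem 3.1.** *Let $X$ be Gaussian, and let $P$ be regular and satisfy* (5). *For every $n$ and every predictor $\tilde\mu$,*

$$\sup_{P'\in\mathcal O(P)}\mathrm{MSE}_{P'}(\tilde\mu)\ \ge\ \sum_{l\ge1}\Big(1-\frac q{d_l}\Big)_+R_l\ =\ \mathcal R_n(P)-O(n^{-1}\log^4n). \tag{8}$$

*The predictor of section 2.3 satisfies*

$$\mathrm{MSE}_P(\hat\mu)\le\{1+o(1)\}\,\mathcal R_n(P)+O(n^{-1}\log^4n). \tag{9}$$

*For each family $p$, the remainders are uniform over any $\ell^2$-compact set of sequences $(\gamma_j)$ on which* (c) *holds and* (5) *holds with a common constant. In particular they are uniform over $\mathcal O(P)$.*

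The next result needs no index structure and no error density. Define

$$\mathcal W_n(H)=\sum_{l\ge1}\frac{|\beta_{(l)}|^2}{1+nH|\beta_{(l)}|^2/d_l}. \tag{10}$$

**Theorem 3.2.** *Assume* (4). *Let $\sigma$ be any measurable functional with $E\sigma^2<\infty$ and $H=E\sigma^{-2}<\infty$, and let $\delta_n\to0$. Uniformly over all laws that satisfy* (1), (5) *and $E\{\mathrm{var}(\epsilon\,|\,X)-\sigma(X)^2\}_+\le\delta_n$,*

$$\mathrm{MSE}_P(\hat\mu)\le\{1+o(1)\}\,\mathcal W_n(H)+O(n^{-1}\log^4n). \tag{11}$$

*The same bound holds with $\mathcal W_n(H)$ replaced by*

$$\inf_{r\ge0}\Big(\frac r{nH}+\sum_{j>r}\beta_j^2\Big). \tag{12}$$

*Conversely, let $\sigma$ be known and bounded away from zero, and let $\epsilon$ be conditionally $\mathrm N\{0,\sigma(X)^2\}$. Then the maximal MSE of any predictor, over all coefficient sequences with given lengths $|\beta_{(l)}|$, is at least $\{1-o(1)\}\mathcal W_n(H)-O(n^{-1}\log n)$.*

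Finally we relax normality in (9), and allow the basis to be estimated.

**Theorem 3.3.** (I) *Assume* (4). *If $P$ is regular and $\sum_{j>r}|\gamma_j|^2=O(r^{-2s})$ for some $s\ge\frac12$, then*

$$\mathrm{MSE}_P(\hat\mu)\le\mathcal R_n(P)+o(n^{-2s/(2s+1)}).$$

(II) *Let $X$ be Gaussian, with $\theta_j\le Cj^{-\kappa}$ and $\theta_j-\theta_{j+1}\ge C^{-1}j^{-\kappa-1}$ for some $\kappa\ge2$. Compute $\hat\mu$ as in section 2.4, and define $\mathcal R_n$ and $\mathcal W_n$ in the true principal component basis. Then* (9) *and* (11) *hold with $\log^4n$ replaced by $\log^9n$, provided that $\sum_{j\ge1}|\gamma_j|^2/\theta_j$ or $\int\beta^2$, respectively, stays bounded.*

These results have the following consequences.

(i) The predictor is asymptotically exactly minimax over every model that respects the bands. Let $\mathcal P$ be a compact class as in Theorem 3.1 that is a union of orbits. Taking suprema in (8) and (9) gives

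$$\sup_{\mathcal P}\mathrm{MSE}(\hat\mu)\le\{1+o(1)\}\inf_{\tilde\mu}\sup_{\mathcal P}\mathrm{MSE}(\tilde\mu)+O(n^{-1}\log^4n).$$

Any constraints expressed through the $G_l$ define such a union. Examples are ellipsoids with weights constant on bands, bounds on the $t_l$, different smoothness for different indices, and a requirement that two indices be close.

(ii) Expression (12) is the asymptotic mean squared error in the theorem of Delaigle *et al.* (2009), averaged over the new curve, with the true weights and the best cut-off. Theorem 3.2 shows that it is achieved without knowing either, and without their condition that $\sigma$ depend on finitely many scores.

(iii) To first order there is no conflict between efficiency and robustness. One predictor satisfies both (9) and (11), and (11) is uniform over neighbourhoods that contain all vanishing misspecifications of the variance and all shapes of error distribution allowed by (5). This is a phenomenon of Stein's type, and relies on the growth of the bands.

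(iv) The theorems identify the leading term when it is of larger order than the remainder. This is so whenever it is polynomially larger than $n^{-1}$. We give no rate for the $o(1)$ factors, which depend on $p$ or $\sigma$, and we make no claim about small samples or about a single fixed curve $x$.

## 4 Illustrations

Throughout this section $X$ is Gaussian. The function $g$ is continuously differentiable and bounded away from zero, and $g'$ has at most polynomial growth. The variable $\delta$ is independent of $X$, with mean zero, variance one and finite fourth moment. Its density $f$ is absolutely continuous, and $I_1=\int f'^2/f$ and $I_2=\int(1+yf'/f)^2f$ are finite.

### 4.1 Variance as a function of the mean

Let $\epsilon=g\{\mu(X)\}^{1/2}\delta$. This includes the power-of-the-mean model with a positive intercept and an exponent greater than one. Here $q=1$ and $\mathcal R_n(P)=\mathcal W_n(J)$. If $f$ is symmetric,

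$$J=I_1H+\tfrac14\,I_2\,E\{g'(\mu)/g(\mu)\}^2 .$$

Since $I_1\ge1$, we have $J>H$ unless $f$ is normal and $g'(\mu)=0$ almost surely. Formula (10) depends on $n$ and $H$ only through their product. Thus $\hat\mu$ does at least as well as ideal weighted least squares would with $J/H$ times as many data, although $\hat\mu$ is not told that the variance is related to the mean.

### 4.2 Variance driven by an unrelated functional

Let $\epsilon=g(U_2)^{1/2}\delta$, with $q=2$ and $J$ nonsingular. Suppose that in each band the coefficient vector of $U_2$ has length $\omega_l>0$ and is orthogonal to $\beta_{(l)}$. Then $R_l$ is the $l$th term of (10), with $H$ replaced by

$$J_{11}-\frac{J_{12}^2}{J_{22}+d_l/(n\omega_l^2)} .$$

In bands where $n\omega_l^2\ll d_l$, the nuisance costs nothing. Where $n\omega_l^2\gg d_l$, it costs the classical amount $J_{12}^2/J_{22}$. The predictor attains both limits and every intermediate value.

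### 4.3 Variance driven by a related functional

Take the model of section 4.2 with $\delta$ normal and $g$ bounded and nonconstant. Let $\beta_j^2\asymp j^{-2s-1}$, where $s>\frac12$. Suppose now that the coefficient vector of $U_2$ in band $l$ is $r_l^{\,b}\beta_{(l)}$, where $0<b<s$. The variance then responds to the same features of $X$ as the mean, but more strongly at high frequencies. Formula (7) gives

$$R_l=\frac{|\beta_{(l)}|^2}{1+n\,(J_{11}+r_l^{2b}J_{22})\,|\beta_{(l)}|^2/d_l},\qquad \mathcal R_n(P)\asymp\sum_j\min\big(j^{-2s-1},\,n^{-1}j^{-2b}\big).$$

Hence $\mathrm{MSE}(\hat\mu)=O(n^{-2s/(2s+1-2b)})$ if $b<\frac12$, and $\mathrm{MSE}(\hat\mu)=O(n^{-1}\log^4n)$ if $b\ge\frac12$. By contrast, (12) is of order $n^{-2s/(2s+1)}$. So a variance that is bounded away from zero and infinity changes only the constant for weighted least squares, but can change the attainable rate.

## 5 Proofs

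We write $\|\cdot\|_k$ for the $L^k$ norm of a random variable, and $C$ for a generic constant. By (4) and the Marcinkiewicz–Zygmund inequality,

$$\Big\|\sum_jx_jZ_j\Big\|_k\le C_k\Big(\sum_jx_j^2\Big)^{1/2}. \tag{13}$$

Let $a_l$ be the minimiser in (7). It solves $(d_l/n)\,a_l=G_l(c-Ja_l)$, which gives the second expression in (7). Comparison with $a=0$ and $a=J^{-1}c$ shows that

$$R_l\le\min\big(|\beta_{(l)}|^2,\ n^{-1}d_l\,c^{\mathrm T}J^{-1}c\big),\qquad a_l^{\mathrm T}Ja_l\le c^{\mathrm T}J^{-1}c. \tag{14}$$

### 5.1 Proof of (8)

We use a van Trees argument (Gill and Levit, 1995) on the orthogonal group. Wahl (2021) uses such an argument for principal subspaces.

Give the $O_l$ independent Haar distributions. We may assume that $\tilde\mu$ has finite risk, and put $\tilde\beta_j=E\{\tilde\mu(X)Z_j\,|\,\text{data}\}$. By Bessel's inequality the Bayes risk is at least $\sum_lE|\tilde\beta_{(l)}-O_l\beta_{(l)}|^2$.

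Fix $l$ with $d=d_l>q$ and $R_l>0$, and condition on the other rotations. Put $\Theta=O_l\Gamma_l$, so that the target is $\Theta c$. Let $\tilde b$ be the projection of $\tilde\beta_{(l)}$ onto the ball of radius $|\beta_{(l)}|$. This projection does not increase the error. Put $\lambda=c-Ja_l$ and $v=G_l\lambda=(d/n)a_l$. Then

$$R_l=\lambda^{\mathrm T}G_l\lambda+\frac nd\,v^{\mathrm T}Jv=v^{\mathrm T}c. \tag{15}$$

Let $\rho\le q$ be the rank of $\Theta$, and $M$ the projection onto the orthogonal complement of its columns. Put $h=\Theta\lambda$ and $V_i=Me_iv^{\mathrm T}$, where $e_1,\ldots,e_d$ are the unit vectors. We claim that, for every continuously differentiable $f:\mathbb R^{d\times q}\to\mathbb R^d$,

$$E\sum_{i=1}^d\partial_{V_i}f_i(\Theta)=(d-\rho)\,E\{h^{\mathrm T}f(\Theta)\}, \tag{16}$$

where $\partial_V$ denotes the derivative in direction $V$.

To prove (16), let $A_{jk}=e_je_k^{\mathrm T}-e_ke_j^{\mathrm T}$, and let $D_{jk}$ denote differentiation along $\exp(zA_{jk})O_l$ at $z=0$. Invariance of Haar measure gives

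$$E\sum_{j,k}D_{jk}\{(Mf)_j\,h_k\}=0 .$$

Put $B_j=\sum_kh_kA_{jk}=e_jh^{\mathrm T}-he_j^{\mathrm T}$, and note that $M\Theta=0$, $Mh=0$ and $h^{\mathrm T}\Theta=v^{\mathrm T}$. The product rule yields three terms.

- Differentiating $f$ gives $\sum_i\partial_{V_i}f_i$, because $\sum_jM_{ji}B_j\Theta=Me_iv^{\mathrm T}$.
- Differentiating $M$ gives $\sum_je_j^{\mathrm T}(B_jM-MB_j)f=-(d-\rho)\,h^{\mathrm T}f$.
- Differentiating $h$ gives $-(d-1)\,h^{\mathrm T}Mf=0$.

This proves (16).

Apply (16) to $f(\Theta)=E_\Theta\tilde b-\Theta c$. By (a), (b) and dominated convergence, the square root of the likelihood is continuously differentiable in $\Theta$, as an element of $L^2$. The score in direction $V$ is the sum over the sample of $Z_{(l)}^{\mathrm T}V\,S(Y,U)$, and has mean zero. Since $\tilde b$ is bounded, $f$ is continuously differentiable, and

$$\sum_i\partial_{V_i}f_i=E_\Theta\{(\tilde b-\Theta c)^{\mathrm T}\ell\}-(d-\rho)\,v^{\mathrm T}c,$$

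where $\ell$ is the sum over the sample of $\{v^{\mathrm T}S(Y,U)\}\,MZ_{(l)}$. Therefore, by (15) and (16),

$$(d-\rho)R_l=E\big[(\tilde b-\Theta c)^{\mathrm T}\{\ell-(d-\rho)h\}\big]. \tag{17}$$

Given the rotations, the Gaussian vector $MZ_{(l)}$ is independent of $(U,Y)$. Hence $E|\ell|^2=n(d-\rho)\,v^{\mathrm T}Jv$, and by (15),

$$E|\ell-(d-\rho)h|^2=n(d-\rho)\,v^{\mathrm T}Jv+(d-\rho)^2\lambda^{\mathrm T}G_l\lambda\le(d-\rho)\,d\,R_l. \tag{18}$$

The Cauchy–Schwarz inequality now gives $E|\tilde b-\Theta c|^2\ge(1-q/d)R_l$. Summing over $l$ proves the inequality in (8). By (14) and (5), the sum there differs from $\mathcal R_n(P)$ by at most $n^{-1}qL\,c^{\mathrm T}J^{-1}c+t_L=O(n^{-1}\log^4n)$. $\square$

### 5.2 An oracle inequality

**Lemma 5.1.** *Assume* (1), (4) *and $EY^4\le C_0$, and let $0<\eta<1$. For all sufficiently large $n$, and all $T_1,\ldots,T_L\in\mathcal T_n$,*

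$$\begin{aligned}\mathrm{MSE}(\hat\mu)\le{}&(1+\eta)\sum_{l\le L}\Big\{|E(T_lZ_{(l)})-\beta_{(l)}|^2+\frac{d_l}n\|T_l\|_2^2\Big\}\\&+\frac{C_\eta}n\sum_{l\le L}\big(d_l^{1/2}\|T_l\|_4^2+d_lt_l\big)+t_L+\frac{C\log^4n}n .\end{aligned} \tag{19}$$

*The constant $C$ depends only on $C_0$ and the bounds in* (4). *The constant $C_\eta$ and the threshold for $n$ depend in addition only on $\eta$.*

*Proof. Step 1: the design matrix.* Write $P_N$ for averaging over the training sample, and $\|\cdot\|_N$ for the corresponding root mean square. Put $\mathbf Z=(Z_0,\ldots,Z_{r_L})^{\mathrm T}$, $\hat\Sigma=P_N\mathbf Z\mathbf Z^{\mathrm T}$ and $\delta=1/\log n$. Let $\mathcal E$ be the event that $\hat\Sigma-I$ has operator norm at most $\delta$.

By (4) and Rosenthal's inequality, $P(|\mathbf Z|^2>2r_L)=O(n^{-k})$ for every $k$. Setting $\mathbf Z$ to zero on this event changes $E\mathbf Z\mathbf Z^{\mathrm T}$ by $O(n^{-k})$. For the truncated vectors, the matrix Bernstein inequality (Tropp, 2012) bounds the probability of a deviation of size $\delta/2$ by $2(r_L+1)\exp\{-N\delta^2/(Cr_L)\}$. Since $N\delta^2/r_L\ge\frac12\log^2n$, we obtain $P(\mathcal E^c)=O(n^{-3})$.

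*Step 2: a good combination.* Extend $\hat f_{l,T}$ linearly to $T\in\mathcal T_n$, and put

$$f=P_NY+\sum_{l=1}^L(\hat f_{l,T_l}-\hat f_{l-1,T_l}),\qquad \mu^*=\sum_{j\le r_L}\beta_jZ_j .$$

Let $\hat Q_l$ be the difference between the empirical projections onto $Z_0,\ldots,Z_{r_l}$ and onto $Z_0,\ldots,Z_{r_{l-1}}$. The $\hat Q_l$ are mutually orthogonal projections, so on $\mathcal E$,

$$\|f-\mu\|_2^2\le t_L+\frac1{1-\delta}\Big[\{P_N(Y-\mu^*)\}^2+\sum_{l\le L}\|\hat Q_l(T_l-\mu^*)\|_N^2\Big]. \tag{20}$$

Here $\|f-\mu\|_2$ is computed with the data held fixed. The first term in the bracket has expectation $O(n^{-1})$.

Fix $l$, and let $Z_<=(Z_0,\ldots,Z_{r_{l-1}})^{\mathrm T}$. Apart from a linear function of $Z_<$, which $\hat Q_l$ annihilates, $T_l-\mu^*$ equals $\omega^{\mathrm T}Z_{(l)}+\zeta$. Here $\omega=E(T_lZ_{(l)})-\beta_{(l)}$, and $\zeta$ is orthogonal to $Z_0,\ldots,Z_{r_l}$. Using (13),

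$$\|\zeta\|_2\le\|T_l\|_2+t_l^{1/2},\qquad \|\zeta\|_4\le C(\|T_l\|_4+t_l^{1/2}). \tag{21}$$

Let $\Lambda=\hat\Sigma_{ll}-\hat\Sigma_{l<}\hat\Sigma_{<<}^{-1}\hat\Sigma_{<l}$, with blocks corresponding to $Z_{(l)}$ and $Z_<$. On $\mathcal E$ the eigenvalues of $\Lambda$ lie in $[1-\delta,1+\delta]$, and $\hat\Sigma_{l<}\hat\Sigma_{<<}^{-1}$ has norm at most $2\delta$. Consequently

$$\begin{aligned}\|\hat Q_l(T_l-\mu^*)\|_N&=\big|\Lambda^{-1/2}\{\Lambda\omega+P_NZ_{(l)}\zeta-\hat\Sigma_{l<}\hat\Sigma_{<<}^{-1}P_NZ_<\zeta\}\big|\\&\le(1-\delta)^{-1/2}\big\{|\omega+P_NZ_{(l)}\zeta|+\delta|\omega|+2\delta\,|P_NZ_<\zeta|\big\}.\end{aligned}$$

Both averages have mean zero. Since $\mathrm{var}(|Z_{(l)}|^2)\le Cd_l$,

$$E|\omega+P_NZ_{(l)}\zeta|^2\le|\omega|^2+N^{-1}\big(d_l\|\zeta\|_2^2+Cd_l^{1/2}\|\zeta\|_4^2\big).$$

In the same way, using $r_l\le Cd_l\log n$,

$$\delta^2E|P_NZ_<\zeta|^2\le C\delta N^{-1}\big(d_l\|\zeta\|_2^2+d_l^{1/2}\|\zeta\|_4^2\big).$$

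Insert these bounds and (21) in (20). Use $N\sim n$, $\delta\to0$ and $(x+y)^2\le(1+\eta')x^2+(1+1/\eta')y^2$ with $\eta'$ a small multiple of $\eta$. It follows that $E(\|f-\mu\|_2^2\,1_{\mathcal E})$ is bounded by the right-hand side of (19).

*Step 3: the second regression.* Condition on the training sample. The regressors in step 2 of section 2.3 span a space $\mathcal V$ of affine functionals, which contains $f$ and has dimension $O(\log^3n)$. Let $\phi_i$ be an orthonormal basis of $\mathcal V$, and let $\mu_{\mathcal V}$ be the projection of $\mu$, or equivalently of $Y$, onto $\mathcal V$.

By (13), each entry of the empirical Gram matrix of the $\phi_i$ is within $O(m^{-1/2})$ of its mean in every $L^k$. So that matrix has all eigenvalues at least $\frac12$, except with probability $O(n^{-3})$. On that event the untruncated fit $\hat\mu_0$ satisfies

$$\|\hat\mu_0-\mu\|_2^2\le\|f-\mu\|_2^2+4\sum_i\big[P_m\{\phi_i(Y-\mu_{\mathcal V})\}\big]^2,$$

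where $P_m$ averages over the sample set aside. By (13) the last sum has expectation $O(m^{-1}\log^3n)=O(n^{-1}\log^4n)$.

Truncation increases the squared error by at most $4E\{\mu^21(|\mu|>n)\}=O(n^{-2})$. It also ensures that the exceptional events contribute only $O(n^2\cdot n^{-3})$. $\square$

**Lemma 5.2.** *Consider a sequence of laws satisfying* (1), (4) *and* (5), *with $\beta_j=c^{\mathrm T}\gamma_j$. Define $\mathcal R_n$ by* (7), *using positive definite matrices $J$ whose eigenvalues stay bounded away from zero and infinity. Let $0<\eta<1$. Suppose that for some fixed $k$ and all large $n$ there is a $q$-vector $T$, with entries in $\mathcal T_n$, such that*

$$E(TZ_j)=J\gamma_j\ \ (j>k),\qquad E(TT^{\mathrm T})\le(1+\eta)J,\qquad \|T\|_4=O(1). \tag{22}$$

*Then $\mathrm{MSE}(\hat\mu)\le(1+4\eta)\mathcal R_n+Cn^{-1}\log^4n$ for all large $n$, where $C$ depends only on the constants in* (4) *and* (5).

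*Proof.* Take a fixed $l_0$ with $r_{l_0}\ge k$. In (19), put $T_l=Y$ for $l\le l_0$ and $T_l=a_l^{\mathrm T}T$ for $l>l_0$. The bands $l\le l_0$ contribute $O(n^{-1})$.

For $l>l_0$, (22) shows that the term in braces in (19) is at most $(1+\eta)R_l$. Also

$$n^{-1}d_l^{1/2}\|T_l\|_4^2=O\big(n^{-1}d_l^{1/2}a_l^{\mathrm T}Ja_l\big)=O\big(d_l^{-1/2}R_l\big),$$

which is at most $\eta R_l/C_\eta$ if $l_0$ is large. Finally, (5) gives $\sum_{l\le L}d_lt_l\le C_0\log^2n$ and $t_L\le Cn^{-1}\log^4n$. $\square$

We shall also use the following fact. Polynomials multiplied by $\exp(-|x|^2)$ are uniformly dense among the continuous functions on $\mathbb R^k$ that vanish at infinity. Indeed, if a finite signed measure annihilates them, its product with $\exp(-|x|^2)$ has an entire Fourier transform with all derivatives zero at the origin, and so the measure is zero.

### 5.3 Proof of (9)

Fix $0<\eta<1$. We show that the conclusion of Lemma 5.2 holds throughout the compact set for all large $n$. If it did not, it would fail along a sequence of laws $P_n$ whose coefficient sequences converge in $\ell^2$ to those of a regular law $P$. It is therefore enough to verify (22) along such a sequence.

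The indices $U_n$ converge to $U$ in every $L^k$. By (a) and (b), the information matrices $J_n$ converge to $J$.

Put $\xi=(X_1,\ldots,X_k)$. Under $P$ the score $S=S(Y,U)$ is a square-integrable function of $Y,X_1,X_2,\ldots$. By martingale convergence and the density fact, we can choose $k$ and a vector $\varphi(y,\xi)$ of polynomials multiplied by $\exp(-y^2-|\xi|^2)$ so that $\|\varphi(Y,\xi)-S\|_2$ is as small as we please. The entries of $\varphi(Y,\xi)$ lie in $\mathcal T_n$ for large $n$.

Define $F(u,\xi)=\int\varphi(y,\xi)\,p(y\,|\,u)\,d\nu$. It is bounded, and its derivative in $u$ is

$$\dot F(u,\xi)=\int\varphi(y,\xi)\,S(y,u)^{\mathrm T}p(y\,|\,u)\,d\nu,$$

which by (a) and (b) is continuous and of polynomial growth. For $j>k$ the vector $\xi$ does not involve $Z_j$. Gaussian integration by parts in $Z_j$ therefore gives, under $P_n$,

$$E\{\varphi(Y,\xi)Z_j\}=E\{F(U_n,\xi)Z_j\}=D_n\gamma_j,\qquad D_n=E\dot F(U_n,\xi). \tag{23}$$

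This identity is exact, and $D_n$ does not depend on $j$. That is why no smoothness of the indices is needed.

As $n\to\infty$, $D_n\to E_P(\varphi S^{\mathrm T})$ and $E_{P_n}(\varphi\varphi^{\mathrm T})\to E_P(\varphi\varphi^{\mathrm T})$. Both limits can be made arbitrarily close to $J$ by the choice of $\varphi$. Hence $T=J_nD_n^{-1}\varphi(Y,\xi)$ is well defined and bounded for large $n$, and satisfies (22) with $J_n$ in place of $J$. Since $\eta$ was arbitrary, (9) follows. $\square$

### 5.4 Proof of Theorem 3.2

For $\delta>0$ the weight $w_0=(\sigma^2+\delta)^{-1}$ satisfies $E(w_0^2\sigma^2)/(Ew_0)^2\le1/Ew_0$, and the right-hand side tends to $1/H$ as $\delta\to0$. Fix a small $\delta$. By martingale convergence and the density fact, there are functions $w_k$, each a polynomial in $\xi=(X_1,\ldots,X_k)$ multiplied by $\exp(-|\xi|^2)$, such that $|w_k|\le\delta^{-1}+1$ and $w_k\to w_0$ in probability.

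Define $T$ by (3) with $w=w_k$. It lies in the span of a fixed finite set of transformations, and $\|T\|_4=O(1)$. By (1) and (4), $E(TZ_j)=\beta_j$ for $j>k$, and

$$(Ew_k)^2\,ET^2\le E(w_k^2\sigma^2)+(\delta^{-1}+1)^2\Big(\delta_n+\sum_{j>k}\beta_j^2\Big).$$

By (5) and dominated convergence we can choose first $\delta$ and then $k$ so that $ET^2\le(1+\eta)/H$ for large $n$, uniformly over the class. Thus $HT$ satisfies (22) with $q=1$, $\gamma_j=\beta_j$ and $J=H$. For these values (7) equals (10), and (11) follows from Lemma 5.2.

By (14), $\mathcal W_n(H)\le r_l/(nH)+t_l$ for every $l\ge0$. Given $r$, take the least $l$ with $r_l\ge r$. Then $r_l\le(1+\eta)r+C_\eta$ and $t_l\le\sum_{j>r}\beta_j^2$. This gives the assertion about (12).

For the converse, repeat section 5.1 with $q=1$, $J=H$ and score $\epsilon/\sigma(X)^2$. Normality of the $Z_j$ was used there only to evaluate $E|\ell|^2$. Now

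$$E|\ell|^2\le nv^2E(\sigma^{-2}|Z_{(l)}|^2)\le nv^2\big(d_lH+Cd_l^{1/2}\big),$$

so (17) bounds the Bayes risk in band $l$ below by $(1-Cd_l^{-1/2})_+R_l$. The bands with $r_l\le\log n$ contribute $O(n^{-1}\log n)$ to $\mathcal W_n(H)$. In the remaining bands the factor tends to 1 uniformly. $\square$

### 5.5 Proof of Theorem 3.3

*Part* (I). Choose $\varphi$ and $F$ as in section 5.3, for the fixed law $P$, and put $D=E\dot F(U,\xi)$. For $j>k$ the pair $(U-\gamma_jZ_j,\xi)$ is independent of $Z_j$. Hence

$$E\{\varphi(Y,\xi)Z_j\}=D^{(j)}\gamma_j,\qquad D^{(j)}=E\Big\{Z_j^2\int_0^1\dot F(U-z\gamma_jZ_j,\xi)\,dz\Big\}.$$

As $j\to\infty$, the integral differs from $\dot F(U-\gamma_jZ_j,\xi)$ by a quantity tending to zero in $L^2$. So $D^{(j)}=E\dot F(U-\gamma_jZ_j,\xi)+o(1)\to D$. Thus $T=JD^{-1}\varphi$ satisfies (22), except that now $E(TZ_j)=J\gamma_j+o(|\gamma_j|)$ as $j\to\infty$.

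Put $\varrho_n=n^{-2s/(2s+1)}$. In (19) take $T_l=Y$ if $r_l\le\eta n^{1/(2s+1)}$, and $T_l=a_l^{\mathrm T}T$ otherwise. The first group of bands contributes at most $C\eta\varrho_n+o(\varrho_n)$. In the second group the $a_l$ are bounded, by (14), so the additional biases have sum of squares $o(\varrho_n)$. The other terms are bounded as in Lemma 5.2. Since $\mathcal R_n(P)=O(\varrho_n)$ by (14), we obtain $\mathrm{MSE}(\hat\mu)\le\mathcal R_n(P)+C\eta\varrho_n+o(\varrho_n)$. Now let $\eta\to0$.

*Part* (II). In this part $\|\cdot\|$ denotes the norm of $L^2(\mathcal I)$ or the associated operator norm. Identify a function $g$ with the variable $\int g\,(X-EX)$, whose standard deviation is $\|g\|_K=\|K^{1/2}g\|$. Let $\Pi_r$ and $\tilde\Pi_r$ be the projections, for $\|\cdot\|_K$, onto the first $r$ true and estimated eigenfunctions. We show that, except with probability $O(n^{-3})$,

$$\|(\tilde\Pi_{r_l}-\Pi_{r_l})g\|_K\le Cn^{-1/2}(\log n)^3\,\|g\|\quad\text{for all }g\text{ and all }l\le L. \tag{24}$$

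The argument is a relative perturbation bound of the kind developed by Jirak and Wahl (2020).

Let $r=r_l$, $\vartheta=\frac12(\theta_r+\theta_{r+1})$, $A=K-\vartheta I$ and $\Delta=|A|^{-1/2}(\tilde K-K)|A|^{-1/2}$. Treating separately the ranges $j\le r/2$, $r/2<j\le2r$ and $j>2r$, the spacing condition gives

$$\sum_j\frac{\theta_j}{|\theta_j-\vartheta|}\le Cr\log n .$$

The left-hand side is the trace of the covariance of the Gaussian process $|A|^{-1/2}X$, and $\Delta$ is the error in the sample covariance of that process. So the Hilbert–Schmidt norm of $\Delta$ has root mean square at most $Cm^{-1/2}r\log n$. Since $\Delta$ is a Gaussian polynomial of degree two, hypercontractivity shows that its $L^k$ norm is at most $k$ times as large. Markov's inequality with $k=\log n$ then gives, except with probability $O(n^{-3})$,

$$\|\Delta\|\le Cn^{-1/2}\,r\,(\log n)^{5/2}\quad\text{for all }l\le L. \tag{25}$$

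Let $r^*$ be the largest $r_l$ not exceeding $n^{1/2}/\log^3n$, and suppose first that $r\le r^*$. Then $\|\Delta\|\le\frac14$ for large $n$. For real $y$ put $E_y=|A|^{1/2}(A-iy)^{-1}$. With $\tilde A=\tilde K-\vartheta I$,

$$(\tilde A-iy)^{-1}-(A-iy)^{-1}=-E_y\,\Delta\,\big(I+|A|^{1/2}E_y\Delta\big)^{-1}E_y .$$

We have $\||A|^{1/2}E_y\|\le1$ and $\int\|E_yg\|^2dy=\pi\|g\|^2$. Also $\mathrm{sgn}\,A=\pi^{-1}\int(A-iy)^{-1}dy$ as a principal value, and likewise for $\tilde A$. The Cauchy–Schwarz inequality therefore gives

$$\|\mathrm{sgn}\,\tilde A-\mathrm{sgn}\,A\|\le\frac{\|\Delta\|}{1-\|\Delta\|}.$$

So the spectral projections of $\tilde K$ and $K$ above $\vartheta$ differ by at most $\|\Delta\|$, and both have rank $r$. It follows that $\tilde\psi_1,\ldots,\tilde\psi_r$ span the set $\{u+Wu\}$, where $u$ ranges over the span of $\psi_1,\ldots,\psi_r$, the operator $W$ maps that span into its orthogonal complement, and $\|W\|\le2\|\Delta\|$.

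Now $\|Wu\|_K\le\theta_r^{1/2}\|W\|\,\|u\|\le\|W\|\,\|u\|_K$. Hence

$$\|(I-\tilde\Pi_r)\Pi_rg\|_K\le\|W\Pi_rg\|_K\le\theta_r^{1/2}\|W\|\,\|g\|,$$

$$\|\tilde\Pi_r(I-\Pi_r)g\|_K\le\|W\|\,\|(I-\Pi_r)g\|_K\le\theta_r^{1/2}\|W\|\,\|g\|.$$

Since $r\theta_r^{1/2}\le C$, (25) gives (24) for $r\le r^*$. For $r>r^*$, the left-hand side of (24) is at most

$$\|(I-\tilde\Pi_{r^*})g\|_K+\|(I-\Pi_{r^*})g\|_K\le C\theta_{r^*}^{1/2}\|g\|\le Cn^{-1/2}(\log n)^3\|g\|.$$

This proves (24).

Condition on the pilot curves, restricted to the event on which (24) holds and $\|\tilde K-K\|\le n^{-1/4}$. The complement has probability $O(n^{-3})$, and contributes $O(n^{-1})$ to the MSE. Complete the $\tilde\psi_j$ to a basis in any way. The standardised scores in this basis are independent standard normal, so Lemma 5.1 applies.

Along any sequence of such pilot samples, $\tilde\psi_j\to\psi_j$ for each fixed $j$, after a choice of signs that does not affect $\mathcal T_n$. By (24), the tail sums in the new basis are at most $2t_l+Cn^{-1}\log^6n$. We may therefore use the same $\varphi$ and $w_k$ as in sections 5.3 and 5.4, evaluated at the estimated scores, to obtain (22) in the new basis.

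Choose the $T_l$ as in Lemma 5.2, with $a_l$ computed in the true basis. Let $g_l$ be the slope function of $(c-Ja_l)^{\mathrm T}U$, where $U=\mu(X)$ in the case of Theorem 3.2. By (14) and the assumption of the theorem, $\|g_l\|\le C$. For $l>l_0$ the bias in band $l$ is

$$\|(\tilde\Pi_{r_l}-\tilde\Pi_{r_{l-1}})g_l\|_K\le|\Gamma_l(c-Ja_l)|+Cn^{-1/2}\log^3n .$$

Summing over at most $\log^2n$ bands in (19) gives $\mathrm{MSE}(\hat\mu)\le(1+C\eta)\mathcal R_n+C_\eta n^{-1}\log^8n$, with $\mathcal R_n=\mathcal W_n(H)$ in the case of Theorem 3.2. Since $\eta$ is arbitrary, part (II) follows. $\square$
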